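\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\renewcommand{\Pr}[1]{\mathrm{Pr}\left\{#1\right\}}
\newcommand{\h}[1]{\mathrm{h}\left(#1\right)}
\newcommand{\I}[2]{\mathrm{I}\left(#1;#2\right)}
\newcommand{\D}[2]{\mathrm{D}\left(#1\|#2\right)}
\newcommand{\Cov}[2]{\mathsf{Cov}\left(#1,#2\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Short Proofs of Capacity Results for a Class of\\
Signal-Dependent Noise Channels}
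\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghourchian, Aminian, Gohari, Mirmohseni and Nasiri-Kenari stated five
theorems on the channel $Y=X+\sigma(X)Z$, where the noise $Z$ has a density.
We give short proofs based on two standard lemmas. The first lemma is applied
to a guess of the input given the output. It yields their lower bound under
an integral condition on the channel, their lower bound for continuous
monotone $\sigma$, and their criterion for infinite capacity in the absence
of cost constraints. No derivative of $\sigma$ and no output entropy is
needed. The second lemma compares the output with a reference measure. It
yields their upper bound for Gaussian noise. It also shows that the capacity
is finite, with at most one optimal output measure, when the input, the costs,
$\sigma$, $1/\sigma$ and the noise density are bounded and the noise has a
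logarithmic moment. Their claim that the capacity is attained is false as
stated in the arXiv version. We give a counterexample, and we prove the claim
when, in addition, the input set is closed, $\sigma$ is continuous and the
costs are lower semicontinuous.
\end{abstract}

\section{Introduction}
An additive signal-dependent noise (ASDN) channel maps an input $X$ to
\begin{equation}\label{eqn:channel}
	Y=X+\sigma(X)\cdot Z,
\end{equation}
where $\sigma$ is a known non-negative function and $Z$ is independent of $X$
with density $f_Z$. The following cases are among those discussed in
\cite{GAGMN}.
\begin{enumerate}
	\item Gaussian $Z$ with $\sigma(x)=\sqrt{c_0^2+c_1^2x}$ models optical
	intensity channels \cite{Moser} and particle counting in molecular
	communication.
	\item Gaussian $Z$ with $\sigma(x)=\sqrt{c_0+c_1x^2}$ models real fast
	fading with a line of sight.
	\item Positive $Z$ models the travel time of a molecule through a medium
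	that changes over time.
\end{enumerate}
Our aim is to simplify the proofs of the capacity results of Ghourchian
\emph{et al.} \cite{GAGMN}. Their abstract leads with two lower bounds, which
are our principal target. Since they list five theorems as main results
without singling one out, we treat all five and keep their numbering.
Statements about \cite{GAGMN} refer to its arXiv version of February 2017; we
have not compared it with the journal version.

\textbf{Related works:}
Moser \cite{Moser} bounded the capacity of the optical channel from below by
showing $\h{Y}\geq\h{X}$. In \cite{GAGMN}, this route is extended in two ways:
through an integral condition on the channel, recently applied in \cite{FSO},
and through conditioning on $Z$ and differentiating $\sigma$. The changes of
variable $\varphi$ and $\psi$ used below are due to \cite{GAGMN}. Optimal
inputs are shown to exist in \cite{Chan} for conditionally Gaussian channels
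and in \cite{Fahs} for signal-independent noise. Both \cite{Fahs} and
\cite{GAGMN} rely on theorems about convergence of differential entropy. We
know of no later simplification of the proofs in \cite{GAGMN}.

The two lemmas that we use are not new. The first is a case of the
variational bound of Barber and Agakov \cite{BA}, also known as the auxiliary
backward channel bound \cite{Iru}. The second is Tops\o e's identity
\cite{Topsoe}. Obtaining upper semicontinuity from the relative entropy to a
reference measure is a known device; see Holevo and Shirokov
\cite[Proposition~3]{HS}. A heavy-tailed reference density appears in
\cite{Fahs}, and uniqueness of the optimal output is classical
\cite{Kemperman}. Inputs of infinite entropy with separated outputs are used
in \cite{GAGMN} and \cite[Example~2]{Fahs}. The upper bound is the symmetrized
divergence bound of \cite{Aminian}.

\textbf{Our contributions:}
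\begin{itemize}
	\item Both lower bounds follow from one observation: the noise value
	$(y-x)/\sigma(x)$ that would explain the output $y$ can be used to score
	the input $x$. For monotone $\sigma$, the only estimate needed is the
	one-line inequality \eqref{eqn:key}. It replaces the conditional mutual
	informations, the derivative of $\sigma$ and the Jacobians in
	\cite{GAGMN}.
	\item One construction gives both the discrete and the continuous input
	with infinite mutual information. It does not use the monotonicity of
	$\sigma$, the finiteness of $\h{Z}$ or the two-sidedness of $Z$, all of
	which are assumed in \cite{GAGMN}.
	\item Finiteness, uniqueness and existence are read off the single formula
	\eqref{eqn:split}. There is no need for a Cauchy sequence in total
	variation, Pinsker's inequality, characteristic functions or a convergence
	theorem for entropy.
	\item The existence claim in \cite[Theorem~1]{GAGMN} is the one assertion
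	that we do not prove as stated, because it is false
	(Example~\ref{exp:counter}). We prove it for continuous $\sigma$ and lower
	semicontinuous costs.
\end{itemize}

Section~\ref{sec:def} fixes notation and lists the textbook facts that we use.
The theorems are stated in Section~\ref{sec:main} and the two lemmas in
Section~\ref{sec:lemmas}. All of them are proved in Section~\ref{sec:proofs}.
No result of \cite{GAGMN} is used.

\section{Definitions and Notations}\label{sec:def}
Logarithms are natural, and all given sets and functions are Borel. We write
$\mu_X$ for the law of $X$. A random variable is \emph{continuous} if it has a
probability density function (pdf) with respect to Lebesgue measure.

\begin{definition}[Information measures]
	The relative entropy $\D{P}{Q}$ is $\int\log(\mathrm{d}P/\mathrm{d}Q)\ud P$
	if $P\ll Q$, and $+\infty$ otherwise. Mutual information is
	$\I{X}{Y}=\D{\mu_{X,Y}}{\mu_X\mu_Y}$. For a continuous $V$ we put
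	$\h{V}=\E{\log(1/f_V(V))}$, allowing the values $\pm\infty$. The entropy of
	a discrete $V$ is $\mathrm{H}(V)$, and
	$\mathrm{H}_2(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.
\end{definition}

A lower bound is asserted whenever the entropies in it exist and do not
produce $\infty-\infty$. In proving it we may assume that it is not $-\infty$.
Then each summand has an integrable negative part, so expectations can be
added.

\begin{definition}[Channel law]
	Let $W_x$ be the law of $x+\sigma(x)Z$. If $\sigma(x)>0$, put
	\begin{equation*}
		z(x,y)=\frac{y-x}{\sigma(x)},\qquad
		w_x(y)=\frac{f_Z(z(x,y))}{\sigma(x)}.
	\end{equation*}
	Thus $w_x$ is the pdf of $W_x$, and $z(X,Y)=Z$.
\end{definition}

Besides the data processing inequality and basic integration theory, we use
the following facts.
\begin{itemize}
	\item[(F1)] The probability measures on a compact set form a weakly compact
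	set. On this set, $\mu\mapsto\int g\ud\mu$ is lower semicontinuous for every
	bounded lower semicontinuous $g$.
	\item[(F2)] For a fixed probability measure $Q$ on $\bR$, the map
	$P\mapsto\D{P}{Q}$ is weakly lower semicontinuous, and it is strictly convex
	where it is finite \cite[Lemma~1.4.3]{DE}.
	\item[(F3)] A $1$-Lipschitz map from a subset of $\bR$ to $\bR$ does not
	increase Lebesgue outer measure.
\end{itemize}

\section{Main Results}\label{sec:main}
Fix an input set $\cX\subseteq\bR$ and finitely many cost functions $g_i$. Let
$\cF$ be the set of laws $\mu_X$ with $\mu_X(\cX)=1$ and $\E{g_i(X)}\leq0$ for
every $i$. We assume that $\cF$ is not empty. The capacity is
\begin{equation*}
	C=\sup_{\mu_X\in\cF}\I{X}{Y}.
\end{equation*}

\subsection{Finite and Infinite Capacity}
\begin{theorem}\label{thm:finite}
	Suppose that $\cX\subseteq[-u,u]$ with $u<\infty$, that
	$0<\sigma_\ell\leq\sigma\leq\sigma_u<\infty$ on $\cX$, and that the $g_i$
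	are bounded on $\cX$. Suppose also that $f_Z\leq m<\infty$ almost everywhere
	and $\E{\log(1+|Z|)}<\infty$.
	\begin{itemize}
		\item[(a)] The capacity is finite, and any two inputs that achieve it have
		the same output law.
		\item[(b)] If moreover $\cX$ is closed, $\sigma$ is continuous and the
		$g_i$ are lower semicontinuous, then some input achieves the capacity.
	\end{itemize}
\end{theorem}
The proof is in Section~\ref{prf:finite}.

\begin{remark}
	The hypothesis $\E{|Z|^\gamma}<\infty$ for some $\gamma>0$, made in
	\cite{GAGMN}, implies our logarithmic moment condition. Equal output laws
	have almost everywhere equal pdfs. If $f_Z$ is continuous, the versions
	$f_Y(y)=\E{w_X(y)}$ are continuous by bounded convergence, so they agree at
	every $y$.
\end{remark}

In \cite[Theorem~1]{GAGMN}, part (b) is claimed without continuity assumptions
on $\sigma$ or $g_i$. The argument there passes to a weak limit with test
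functions that are only known to be bounded. The next example shows that
neither assumption can simply be dropped.

\begin{example}\label{exp:counter}
	Let $\cX=[0,1]$ and let $Z$ be uniform on $[-1,0]$. Put $\sigma(x)=1$ for
	$x<1$ and $\sigma(1)=2$, and impose no cost constraint. Since $|Y|\leq1$,
	\begin{equation*}
		\I{X}{Y}=\h{Y}-\Pr{X=1}\log2\leq\log2.
	\end{equation*}
	Equality requires that $\Pr{X=1}=0$ and that $Y$ be uniform on $[-1,1]$. But
	if $\Pr{X=1}=0$, then $f_Y(y)=\Pr{X\geq y}$ on $(0,1)$, and this tends to
	$0$ as $y\uparrow1$. So equality never holds. The uniform input on
	$\{0,1-\epsilon\}$ gives $\I{X}{Y}=(1-\epsilon)\log2$. Hence $C=\log2$ is
	not attained. The same reasoning applies to $\sigma\equiv1$ with the bounded
	cost $g_1(x)=\one\{x=1\}$.
\end{example}

\begin{theorem}\label{thm:infinite}
	Let $Z$ be continuous, and impose no cost constraint. Suppose that
	$x_n\in\cX$ satisfy
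	\begin{equation*}
		x_n\to c\in[-\infty,\infty],\qquad x_n\neq c,\qquad
		\sigma(x_n)\to s\in[0,\infty],
	\end{equation*}
	where $s=0$, $s=\infty$ or $|c|=\infty$. Then $\I{X}{Y}=\infty$ for some
	discrete input with values in $\{x_n\}$. If the $x_n$ lie in an open
	interval $\cE\subseteq\cX$ on which $\sigma$ is continuous, then also
	$\I{X}{Y}=\infty$ for some continuous input with values in $\cE$.
\end{theorem}
The proof is in Section~\ref{prf:infinite}. The theorem contains
\cite[Theorem~2]{GAGMN}, where $c$ is an endpoint of $\cE$ and
$s\in\{0,\infty\}$.

\begin{corollary}
	Suppose that $\sigma>0$, that there is no cost constraint, and that $Z$ is
	as in Theorem~\ref{thm:finite}. Then $C<\infty$ if and only if $\cX$,
	$\sigma$ and $1/\sigma$ are all bounded.
\end{corollary}
Indeed, sufficiency is Theorem~\ref{thm:finite}(a). If one of the three is
unbounded, there are distinct points $x_n$ along which $|x_n|$, $\sigma(x_n)$
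or $1/\sigma(x_n)$ tends to infinity, and Theorem~\ref{thm:infinite} applies
to a subsequence.

\subsection{First Lower Bound}
In this subsection and the next, $X$ takes values in $(\ell,u)$, where
$-\infty\leq\ell<u\leq\infty$. The function $\sigma$ is positive there, and
$1/\sigma$ is integrable over compact subintervals. Fix $x_0\in(\ell,u)$ and
set
\begin{equation*}
	\varphi(x)=\int_{x_0}^x\frac{\mathrm{d}t}{\sigma(t)}.
\end{equation*}

\begin{theorem}\label{thm:first}
	Suppose that $\int_\ell^u w_x(y)\ud x\leq1$ for every $y$. If $X$ is
	continuous, then so is $\varphi(X)$, and
	\begin{equation*}
		\I{X}{Y}\geq\h{\varphi(X)}-\h{Z}.
	\end{equation*}
\end{theorem}
The proof is in Section~\ref{prf:first}.

\subsection{Second Lower Bound}
\begin{theorem}\label{thm:second}
	Suppose that $\sigma$ is continuous and monotone on $(\ell,u)$, and let
	$\delta\geq0$.
	\begin{itemize}
		\item If $\sigma$ is non-decreasing, put $\psi=\varphi+\delta\log\sigma$
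		and $B=[\delta,\infty)$.
		\item If $\sigma$ is non-increasing, put $\psi=\varphi-\delta\log\sigma$
		and $B=(-\infty,-\delta]$.
	\end{itemize}
	Assume that $\alpha=\Pr{Z\in B}$ is positive. If $\psi(X)$ is continuous,
	which is the case for every continuous $X$, then
	\begin{equation*}
		\I{X}{Y}\geq\alpha\,\h{\psi(X)}-\alpha\,\h{Z\mid Z\in B}
		-\mathrm{H}_2(\alpha).
	\end{equation*}
\end{theorem}
The proof is in Section~\ref{prf:second}.

\begin{remark}
	The proof in \cite{GAGMN} recovers $\log\sigma$ by integrating
	$\sigma'/\sigma$. That step needs absolute continuity, and it fails when
	$\sigma$ is one plus the Cantor function. Our proof covers such $\sigma$. It
	also allows $\psi(X)$ to be uniform, as required in
	\cite[Corollary~4]{GAGMN}, even when this leaves $X$ without a pdf.
\end{remark}

\subsection{An Upper Bound}
\begin{theorem}\label{thm:upper}
	If $Z$ is standard Gaussian and $\sigma>0$, then
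	\begin{equation*}
		\I{X}{Y}\leq-\frac12\Cov{X^2+\sigma^2(X)}{\frac1{\sigma^2(X)}}
		+\Cov{X}{\frac X{\sigma^2(X)}},
	\end{equation*}
	whenever the expectations that define the two covariances are finite.
\end{theorem}
The proof is in Section~\ref{prf:upper}.

\section{Two Useful Lemmas}\label{sec:lemmas}
The first lemma gives Theorems~\ref{thm:infinite}, \ref{thm:first} and
\ref{thm:second}. It tests the auxiliary backward channel
$(1-\alpha)p(v)+k(v,y)$, which falls back on the prior with weight $1-\alpha$.

\begin{lemma}\label{lmm:lower}
	Let $V$ have density $p$ with respect to $\lambda$, which is Lebesgue
	measure or counting measure on the integers. Let $0<\alpha\leq1$, and let
	$k\geq0$ satisfy $\int k(v,y)\,\lambda(\mathrm{d}v)\leq\alpha$ for every
	$y$. Then, for any $Y$ for which the expectation exists,
	\begin{equation*}
		\I{V}{Y}\geq\E{\log\left(1-\alpha+\frac{k(V,Y)}{p(V)}\right)}.
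	\end{equation*}
\end{lemma}

The second lemma gives Theorems~\ref{thm:finite} and \ref{thm:upper}.

\begin{lemma}\label{lmm:upper}
	Let $\sigma>0$, and let $Q$ have a positive pdf $q$. Then, with values in
	$[0,\infty]$,
	\begin{equation*}
		\I{X}{Y}+\D{\mu_Y}{Q}=\int\D{W_x}{Q}\,\mu_X(\mathrm{d}x).
	\end{equation*}
\end{lemma}
Both lemmas are proved in Section~\ref{prf:lemmas}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:finite}}\label{prf:finite}
Let $Q$ have the pdf $q(y)=\frac12(1+|y|)^{-2}$. The entropy of $Z$ is finite,
because $-\log m\leq\h{Z}\leq\E{\log(1/q(Z))}<\infty$. Therefore
\begin{equation*}
	d(x):=\D{W_x}{Q}
	=\log\frac{2}{\sigma(x)}-\h{Z}+2\,\E{\log\big(1+|x+\sigma(x)Z|\big)}.
\end{equation*}
The last integrand is at most the integrable variable $\log(1+u+\sigma_u|Z|)$.
So $d$ is bounded on $\cX$, and Lemma~\ref{lmm:upper} gives
\begin{equation}\label{eqn:split}
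	\I{X}{Y}=\int d(x)\,\mu_X(\mathrm{d}x)-\D{\mu_Y}{Q},
\end{equation}
with all terms finite.

\textbf{Part (a):}
By \eqref{eqn:split}, $C\leq\sup d<\infty$. The integral and the law $\mu_Y$
are affine in $\mu_X$, and $\cF$ is convex. If two maximizers had different
output laws, the strict convexity in (F2) would give their midpoint a mutual
information larger than $C$.

\textbf{Part (b):}
By dominated convergence, $d$ is continuous, and so is
$x\mapsto\E{b(x+\sigma(x)Z)}$ for every bounded continuous $b$. Hence the
integral in \eqref{eqn:split} and the law $\mu_Y$ are weakly continuous in
$\mu_X$. By (F2), the right side of \eqref{eqn:split} is upper semicontinuous.
It attains its supremum on $\cF$, which is compact by (F1). \qed

\subsection{Proof of Theorem \ref{thm:infinite}}\label{prf:infinite}
Let $Y_n=x_n+\sigma(x_n)Z$. Put $T(y)=1/|y-c|$ if $s=0$ and $c$ is finite, and
$T(y)=|y|$ otherwise. Each $T(Y_n)$ is almost surely finite, since $Y_n$
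either has a pdf or equals $x_n\neq c$. Moreover $T(Y_n)\to\infty$ in
probability. For $s<\infty$, this holds because $Y_n\to c$. For $s=\infty$, it
holds because the event $|Y_n|\leq t$ confines the continuous variable $Z$ to
an interval of length $2t/\sigma(x_n)\to0$.

Starting from $t_0=0$, we can therefore choose $n_j$ and then a finite
$t_j>t_{j-1}$, for $j=1,2,\dots$, so that the disjoint open sets
$A_j=\{y:t_{j-1}<T(y)<t_j\}$ satisfy
\begin{equation*}
	W_x(A_j)>\tfrac12\qquad\text{at }x=x_{n_j}.
\end{equation*}
If $\sigma$ is continuous on $\cE$, Fatou's lemma shows that
$x\mapsto W_x(A_j)$ is lower semicontinuous there. The inequality then holds
on a bounded interval $J_j\subseteq\cE$ around $x_{n_j}$.

Take $V$ with pmf $p(j)\propto1/(j\log^2(j+1))$, $j\geq1$, so that
$\mathrm{H}(V)=\infty$. Given $V=j$, let $X=x_{n_j}$ for the discrete input,
and let $X$ be uniform on $J_j$ for the continuous input. Apply data
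processing and Lemma~\ref{lmm:lower} with $\alpha=\frac12$ and
$k(j,y)=\frac12\one\{y\in A_j\}$:
\begin{equation*}
	\I{X}{Y}\geq\I{V}{Y}
	\geq\E{\one\{Y\in A_V\}\log\frac1{p(V)}}-\log2
	\geq\frac12\mathrm{H}(V)-\log2=\infty. \tag*{\qedsymbol}
\end{equation*}

\subsection{Proof of Theorem \ref{thm:first}}\label{prf:first}
The map $\varphi$ is strictly increasing and locally absolutely continuous, so
we may substitute $v=\varphi(x)$, $\mathrm{d}v=\mathrm{d}x/\sigma(x)$. In
particular, preimages of null sets are null, and $V=\varphi(X)$ is continuous.

Define $k(\varphi(x),y)=f_Z(z(x,y))$, with $k=0$ outside the range of
$\varphi$. Then
\begin{equation*}
	\int k(v,y)\ud v=\int_\ell^u w_x(y)\ud x\leq1,\qquad k(V,Y)=f_Z(Z).
\end{equation*}
Lemma~\ref{lmm:lower} with $\alpha=1$ gives
\begin{equation*}
	\I{X}{Y}=\I{V}{Y}\geq\E{\log\frac{f_Z(Z)}{f_V(V)}}=\h{V}-\h{Z}.
	\tag*{\qedsymbol}
\end{equation*}

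\subsection{Proof of Theorem \ref{thm:second}}\label{prf:second}
We may assume that $\sigma$ is non-decreasing. Otherwise, change the signs of
$X$, $Y$ and $Z$. This replaces $\sigma(x)$ by $\sigma(-x)$ and $\psi(X)$ by
$-\psi(X)$, and leaves the bound unchanged.

Let $V=\psi(X)$. Since $\psi-\varphi$ is non-decreasing, $\psi$ is strictly
increasing and $\varphi\circ\psi^{-1}$ is $1$-Lipschitz. If $X$ is continuous,
then $\varphi(X)$ is continuous by the substitution above, and hence $V$ is
continuous by (F3).

Fix $y$. Suppose that $x<x'$ and that $z=z(x,y)$ and $z'=z(x',y)$ are both at
least $\delta$. From $x+\sigma(x)z=x'+\sigma(x')z'$ we get
\begin{equation}\label{eqn:key}
	z-z'=\frac{x'-x}{\sigma(x)}+z'\left(\frac{\sigma(x')}{\sigma(x)}-1\right)
	\geq\int_x^{x'}\frac{\mathrm{d}t}{\sigma(t)}
	+\delta\log\frac{\sigma(x')}{\sigma(x)}
	=\psi(x')-\psi(x).
\end{equation}
Thus, on the set where $z(x,y)\geq\delta$, the value $\psi(x)$ is a
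$1$-Lipschitz function of $z(x,y)$. Define
\begin{equation*}
	k(\psi(x),y)=f_Z(z(x,y))\,\one\{z(x,y)\geq\delta\},
\end{equation*}
with $k=0$ outside the range of $\psi$. For $t>0$, the set $\{v:k(v,y)>t\}$ is
a $1$-Lipschitz image of a subset of $\{z\geq\delta:f_Z(z)>t\}$. Comparing
their measures by (F3) and integrating over $t$ gives
\begin{equation*}
	\int k(v,y)\ud v\leq\int_\delta^\infty f_Z(z)\ud z=\alpha.
\end{equation*}

Now apply Lemma~\ref{lmm:lower}. The argument of the logarithm equals
$1-\alpha$ when $Z<\delta$, and it is at least $f_Z(Z)/f_V(V)$ when
$Z\geq\delta$. Given $Z\geq\delta$, the noise has pdf $f_Z/\alpha$ and the law
of $V$ is unchanged. Hence
\begin{equation*}
	\I{X}{Y}=\I{V}{Y}\geq(1-\alpha)\log(1-\alpha)
	+\alpha\big[\log\alpha-\h{Z\mid Z\geq\delta}+\h{V}\big],
\end{equation*}
which is the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{prf:upper}
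Let $X'$ be an independent copy of $X$. Apply Lemma~\ref{lmm:upper} with
$Q=W_{x'}$, average over $x'$ and symmetrize:
\begin{equation*}
	\I{X}{Y}\leq\tfrac12\,\E{\D{W_X}{W_{X'}}+\D{W_{X'}}{W_X}}.
\end{equation*}
With $s=\sigma^2(x)$ and $s'=\sigma^2(x')$, the two Gaussian divergences add
up to
\begin{multline*}
	\frac{s+(x-x')^2}{2s'}+\frac{s'+(x-x')^2}{2s}-1\\
	=-\frac12\left(x^2+s-x'^2-s'\right)\left(\frac1s-\frac1{s'}\right)
	+(x-x')\left(\frac xs-\frac{x'}{s'}\right).
\end{multline*}
The result follows from
$\frac12\E{(a(X)-a(X'))(b(X)-b(X'))}=\Cov{a(X)}{b(X)}$. \qed

\subsection{Proofs of Lemmas \ref{lmm:lower} and \ref{lmm:upper}}
\label{prf:lemmas}
For Lemma~\ref{lmm:lower}, we may assume $\I{V}{Y}<\infty$. Let $L$ be the
density of $\mu_{V,Y}$ with respect to $\mu_V\mu_Y$, and put
$r=1-\alpha+k/p$ where $p>0$. Under $\mu_{V,Y}$,
\begin{equation*}
	\log r\leq\log L+\frac rL-1\quad\text{almost surely},\qquad
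	\E{\frac rL}\leq\int r\ud(\mu_V\mu_Y)\leq(1-\alpha)+\alpha=1.
\end{equation*}
Hence $\E{\log r}\leq\E{\log L}=\I{V}{Y}$.

For Lemma~\ref{lmm:upper}, note that $Y$ has the pdf $f_Y(y)=\E{w_X(y)}$, and
take expectations in
\begin{equation*}
	\log\frac{w_X(Y)}{f_Y(Y)}+\log\frac{f_Y(Y)}{q(Y)}=\log\frac{w_X(Y)}{q(Y)}.
\end{equation*}
Each of the three ratios has a reciprocal with mean at most $1$, so its
logarithm has an integrable negative part. This justifies adding the
expectations and applying Fubini's theorem on the right. \qed

\section{Conclusion}
Theorems 2--5 of \cite{GAGMN}, and the finiteness and uniqueness parts of
their Theorem~1, follow from two standard lemmas. The two lower bounds use the
same guess of the input, $f_Z(z(x,y))$, and differ only in how its total mass
is bounded. Existence of an optimal input follows from the second lemma when
$\sigma$ is continuous and the costs are lower semicontinuous, and it can fail
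otherwise.

\begin{thebibliography}{99}
\bibitem{GAGMN} H.~Ghourchian, G.~Aminian, A.~Gohari, M.~Mirmohseni, and
M.~Nasiri-Kenari, ``On the capacity of a class of signal-dependent noise
channels,'' arXiv:1702.03590, 2017. Journal version: \emph{IEEE Trans. Inf.
Theory}, 2018, doi:10.1109/TIT.2018.2867599.

\bibitem{Moser} S.~M. Moser, ``Capacity results of an optical intensity
channel with input-dependent Gaussian noise,'' \emph{IEEE Trans. Inf. Theory},
vol.~58, no.~1, 2012.

\bibitem{FSO} ``Ergodic rate analysis of aperture-diversity APD FSO links with
signal-dependent noise,'' arXiv:2612.09530, 2026.

\bibitem{Chan} T.~H. Chan, S.~Hranilovic, and F.~R. Kschischang,
``Capacity-achieving probability measure for conditionally Gaussian channels
with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.

\bibitem{Fahs} J.~Fahs and I.~Abou-Faycal, ``On the finiteness of the capacity
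of continuous channels,'' arXiv:1504.03814, 2015.

\bibitem{BA} D.~Barber and F.~Agakov, ``The IM algorithm: a variational
approach to information maximization,'' in \emph{Advances in Neural
Information Processing Systems}, 2003.

\bibitem{Iru} N.~V. Irukulapati, M.~Secondini, E.~Agrell, P.~Johannisson, and
H.~Wymeersch, ``Improved lower bounds on mutual information accounting for
nonlinear signal-noise interaction,'' arXiv:1606.09176, 2016.

\bibitem{Topsoe} F.~Tops\o e, ``An information theoretical identity and a
problem involving capacity,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, 1967.

\bibitem{HS} A.~S. Holevo and M.~E. Shirokov, ``Continuous ensembles and the
$\chi$-capacity of infinite-dimensional channels,'' arXiv:quant-ph/0408176,
2004.

\bibitem{Kemperman} J.~H.~B. Kemperman, ``On the Shannon capacity of an
arbitrary channel,'' \emph{Indag. Math.}, 1974.

\bibitem{Aminian} G.~Aminian, H.~Arjmandi, A.~Gohari, M.~Nasiri-Kenari, and
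U.~Mitra, ``Capacity of diffusion-based molecular communication networks over
LTI-Poisson channels,'' \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.},
vol.~1, no.~2, 2015.

\bibitem{DE} P.~Dupuis and R.~S. Ellis, \emph{A Weak Convergence Approach to
the Theory of Large Deviations}. Wiley, 1997.
\end{thebibliography}
\end{document}
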